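# Maximizing Induced Cardinality Without Learning the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender shows at most $k$ of $n$ items. The user engages with a random subset, drawn from an unknown determinantal point process (DPP) restricted to the items shown. Let OPT be the largest expected number of engagements of any slate. Assuming $k\ge C\varepsilon^{-5}$ and $\mathrm{OPT}\ge1$, we find a slate of value $(3/4-\varepsilon)\mathrm{OPT}$ with high probability, in polynomial time, from $O(\varepsilon^{-15}(n/\mathrm{OPT})\log^4n)$ user responses. Nothing is assumed about the rank or spectrum of the kernel, and the result holds for every strongly Rayleigh model. For fixed $\varepsilon$ and large $n/k$, the number of responses is optimal up to logarithmic factors. At this sample size the ratio is optimal too: already for DPPs with $n=k^2$, any constant ratio above $3/4$ needs more responses by a polynomial factor. For the larger class of strongly log-concave models, polynomially many responses give no constant ratio.

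## 1 Introduction

Gillenwater et al. [2018] proposed using a DPP to model how a user responds to recommendations. Shown a slate $S\subseteq[n]$, the user engages with $T\subseteq S$ with probability proportional to $\det(L_T)$. The expected number of engagements is the *induced cardinality*
$$f(S)=\operatorname{Tr}\big(I-(L_S+I)^{-1}\big).$$
They proved that $f$ is monotone, fractionally subadditive and NP-hard to maximize, and gave approximations whose quality depends on the spectrum of $L$.

A recommender, however, sees engagements rather than $L$. We determine how well it can maximize $f$ with nearly the least possible amount of data.

**Model.** An engagement model is a function $w:2^{[n]}\to\mathbb R_{\ge0}$ with $w(\emptyset)=1$. For $p\in\mathbb R^n_{\ge0}$ and $p^T=\prod_{i\in T}p_i$, put
$$Z(p)=\sum_Tw(T)p^T,\qquad \mu_p(T)=\frac{w(T)p^T}{Z(p)},\qquad F(p)=\mathbb E_{T\sim\mu_p}|T|.$$
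When $p$ is the indicator $1_S$, we write $Z(S)$, $\mu_S$ and $f(S)$. In one *round*, an algorithm shows a slate $S$ with $|S|\le k\le n$ and observes a fresh sample from $\mu_S$. It has no other access to $w$, which is the same in every round. Let $\mathrm{OPT}=\max_{|S|\le k}f(S)$.

The model is *strongly Rayleigh* if $Z$ does not vanish when all its arguments have positive imaginary part. This includes every DPP, $w(T)=\det(L_T)$ with $L\succeq0$.

**Results.**

- For strongly Rayleigh models with $\mathrm{OPT}\ge1$ and $k\ge C\varepsilon^{-5}$, ratio $3/4-\varepsilon$ is attainable in $O(\varepsilon^{-15}(n/\mathrm{OPT})\log^4n)$ rounds (Theorem 3). When $\mathrm{OPT}=\Omega(k)$ and $\varepsilon$ is fixed, the average item is shown only $O(\log^4n)$ times.
- Any constant ratio needs $\Omega(n/\mathrm{OPT})$ rounds in the worst case, once $n/k$ is large (Theorem 4).
- There are DPPs with $n=k^2$ and $\mathrm{OPT}=\Omega(k)$ on which ratio $3/4+\varepsilon$ needs $\Omega_\varepsilon(k^{3/2}/\sqrt{\log k})$ rounds (Theorem 6). Ratio $3/4-\varepsilon$ takes only $O_\varepsilon(k\log^4k)$ rounds on them.
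- For strongly log-concave models, polynomially many rounds do not guarantee even ratio $k^{-1/2+\varepsilon}$ (Theorem 8).

The lower bounds allow unlimited computation. We have not optimized the exponents in Theorem 3, and it does not cover small slates.

The algorithm rests on two observations. First, if we keep the items the user engaged with and redraw the rest, the users themselves sample from $\mu_p$ for a fractional $p$. Second, the symmetry of the Hessian of $\log Z$ lets us read an item's effect on *total* engagement from how its *own* engagement rate changes when the whole slate is thinned. No interaction between two items is ever estimated.

**Earlier work.** For known $L$, the function $f$ is the variance reduction of Bayesian A-optimal design with an isotropic prior. The greedy guarantees of Bian et al. [2017] and Harshaw et al. [2019] deteriorate as the kernel grows. Dereziński et al. [2020], building on Nikolov et al. [2019], nearly minimize the posterior variance when $k$ greatly exceeds the effective dimension. Their regularized DPP is the stationary law of our slates. All of these methods read the kernel.

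Our sampler is a variant of the domain sparsification walk of Anari and Dereziński [2020] and Anari et al. [2022]. Our update is the Prod rule of Cesa-Bianchi et al. [2007]. Guarantees from feedback alone were known for submodular rewards [Streeter and Golovin, 2008] and for the multinomial logit model [Agrawal et al., 2019], which is the rank-one DPP [Aarts et al., 2023]. Neither covers $f$, which is not submodular.

## 2 Concavity of Induced Cardinality

Throughout Sections 2–4 the model is strongly Rayleigh, $1/\varepsilon\ge200$ is an integer, and
$$\delta=\varepsilon^4,\qquad\beta=1-\varepsilon,\qquad k\ge\varepsilon^{-5},\qquad\mathrm{OPT}\ge1.$$
We start from the following published facts.

**Theorem 1.** *Strongly Rayleigh measures [Borcea et al., 2009]: Let $p\ge0$.*

1. *$Z(p)\,\partial_i\partial_jZ(p)\le\partial_iZ(p)\,\partial_jZ(p)$ for all $i,j$.*
2. *Under $\mu_p$, the size $|T|$ is distributed as a sum of independent Bernoulli variables.*
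3. *If $U$ is the support of $p$, then $U\setminus T$ is distributed as $B\cap U$, where $B$ follows a strongly Rayleigh law on the $|U|$-element subsets of a $2|U|$-element superset of $U$.*
4. *If $D=\deg Z\ge1$, then $h(y,p)=y^DZ(p/y)$ is hyperbolic with respect to the positive orthant. Hence, by Bauschke et al. [2001], $h/\partial_yh$ is concave there.*

Write $a_i(p)=\partial_i\log Z(p)$ and $q_i(p)=p_ia_i(p)$. Then $q_i(p)=\mu_p(i\in T)$ and $F=\sum_iq_i$.

**Lemma 2.1.**

1. *Each $a_i$ is nonincreasing in every coordinate, and $a_i(p+te_i)=a_i(p)/(1+ta_i(p))$. In particular, $S\mapsto\log Z(S)$ is submodular.*
2. *$F$ is concave and nondecreasing, and $F(cp)\ge cF(p)$ for $c\in[0,1]$.*
3. *For $0\le t\le p_i$, we have $0\le F(p)-F(p-te_i)\le ta_i(p)\le1$.*

*Proof.* Part 1 follows from Theorem 1(1), since $Z$ is affine in each coordinate.

Euler's identity gives $F(p)=D-\partial_yh(1,p)/h(1,p)$. The reciprocal of a positive concave function is convex, so $F$ is concave. The rest of part 2 follows because $F\ge0$ on the whole orthant.

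For part 3, lowering $p_i$ by $t$ decreases no $a_j$. So it decreases no $q_j$ with $j\ne i$, and it decreases $q_i$ by at most $ta_i(p)\le q_i(p)$. ∎

Fix an optimal slate $O$ with $|O|=k$, and set
$$m=\tfrac34\mathrm{OPT},\qquad\theta_*=1-m/k\ge\tfrac14.$$
The algorithm will reserve about $m$ positions for retained items and $\theta_*k$ for fresh ones. The next lemma shows that this split suffices.

**Lemma 2.2.** *$F(\theta_*1_O)\ge m$.*

*Proof.* Let $y_j=q_j(1_O)$, and let $y=\mathrm{OPT}/k$ be their average over $O$. Lowering $p_j$ from $1$ to $\theta_*$ multiplies the odds of $j\in T$ by $\theta_*$. Lowering the other coordinates cannot reduce these odds. By Jensen's inequality,
$$F(\theta_*1_O)\ge\sum_{j\in O}\frac{\theta_*y_j}{1-(1-\theta_*)y_j}\ge ky\,\frac{1-3y/4}{1-3y^2/4}.$$
The last fraction is at least $3/4$, because $(1-\frac34y)-\frac34(1-\frac34y^2)=(\frac12-\frac34y)^2$. ∎

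To obtain an observable gradient, we smooth $F$:
$$G(p)=\frac{\log Z(p)-\log Z(\beta p)}{\varepsilon}=\frac1\varepsilon\int_\beta^1F(cp)\,\frac{dc}c.$$
By Lemma 2.1, $G$ is concave and nondecreasing, and $F\le G\le F/\beta$. Define the *score* of item $i$ by
$$r_i(p)=\partial_iG(p)+\varepsilon a_i(p)=\frac{(1+\varepsilon^2)a_i(p)-\beta a_i(\beta p)}\varepsilon.$$
Using $\partial_iG\ge0$ for the two inequalities, we have
$$p_ir_i(p)=\frac{(1+\varepsilon^2)q_i(p)-q_i(\beta p)}\varepsilon,\qquad r_i(p)\ge\varepsilon a_i(p),\qquad q_i(\beta p)\le q_i(p).\tag{1}$$
An item's score can be measured only if it has positive weight. The following bound therefore allows each score to be taken at a slightly perturbed point.

**Lemma 2.3.** *Let $p\ge0$ and $\theta\in[1/5,1]$. For each $j\in O$, let $p^j$ be either $p$ or $p+\delta e_j$. Then*
$$F(\theta1_O)\le(1+3\varepsilon)F(p)+\theta\sum_{j\in O}r_j(p^j)-\sum_ip_ir_i(p).$$

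*Proof.* Let $O'=\{j\in O:a_j(p^j)\le5/\varepsilon\}$. For $j\in O'$ we have $\delta a_j(p^j)\le\varepsilon^2/2$. Lemma 2.1(1) then gives $a_j(p)\le(1+\varepsilon^2)a_j(p^j)$ and $a_j(\beta p)\ge a_j(\beta p^j)$. Hence $\partial_jG(p)\le r_j(p^j)$. For $j\in O\setminus O'$, (1) gives $\theta r_j(p^j)\ge1$. Therefore
$$\begin{aligned}
F(\theta1_O)&\le G(\theta1_{O'})+|O\setminus O'|&&\text{(Lemma 2.1(3) and }F\le G)\\
&\le G(p)+\langle\nabla G(p),\theta1_{O'}-p\rangle+|O\setminus O'|&&\text{(concavity)}\\
&\le G(p)+\varepsilon F(p)+\theta\sum_{j\in O}r_j(p^j)-\sum_ip_ir_i(p)&&\text{(the two cases above).}
\end{aligned}$$
Finally, $G\le F/\beta$ and $1/\beta+\varepsilon\le1+3\varepsilon$. ∎

## 3 Sampling from Engagements

Let $\ell=2\lceil100\delta^{-1}\log k\rceil$, so that $\ell\le k^2$. For $p\in[0,1]^n$, the procedure $\mathrm{Walk}(p)$ starts from $T_0=\emptyset$. For $t=1,\dots,\ell$ it does the following:

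1. Draw a set $R_t$ containing each item $i$ independently with probability $p_i$.
2. Show $S_t=T_{t-1}\cup R_t$, and let $T_t$ be the response.

It returns $T_\ell$. In this section we ignore the limit on slate size. We need a mixing bound that is independent of the magnitudes of the weights, and we derive it from the following result.

**Theorem 2.** *Entropy contraction [Cryan et al., 2021, Lemma 11]: Let $\pi$ be a strongly Rayleigh law on sets of size $u$, and let $\nu$ be any law on its support. Passing to a uniformly random subset of size $j$ multiplies $\mathrm{KL}(\nu\|\pi)$ by at most $j/u$.*

**Lemma 3.1.** *Suppose that $p$ has at most $k^2$ nonzero entries, each at least $\delta/2$. Then the law of $T_\ell$ is within $k^{-10}$ of $\mu_p$ in total variation.*

*Proof.* Let $U$ be the support of $p$, and put $u=|U|$ and $\alpha=\delta/2$.

*Stationarity.* If $T\sim\mu_p$ and $S=T\cup R$, then the pair $T\subseteq S$ has probability proportional to $w(T)p^S(1-p)^{U\setminus S}$. So $T$ given $S$ has law $\mu_S$, and a step preserves $\mu_p$.

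*Contraction.* Write $R=R'\cup R''$ with $R'$ and $R''$ independent, where $R'$ contains each item of $U$ independently with probability $\alpha$. The next state is then a randomized function of $(U\setminus T)\setminus R'$.

Lift $U\setminus T$ to the set $B$ of Theorem 1(3), using the same conditional law whether $T$ is drawn from $\mu_p$ or from another law. This preserves relative entropy. Deleting each element of $B$ with probability $\alpha$ leaves a uniform subset of size $\mathrm{Bin}(u,1-\alpha)$. By Theorem 2 and data processing, a step multiplies the relative entropy to $\mu_p$ by at most $1-\alpha$.

*Warm start.* The sets $R_1,\dots,R_{\ell/2}$ cover $U$, except with probability $ue^{-\alpha\ell/2}\le k^{-48}$. Condition on any covering outcome, and let
$$A_t=T_t\cup R_{t+1}\cup\dots\cup R_{\ell/2}.$$
Then $A_0=U$, $S_t\subseteq A_{t-1}$ and $A_t\supseteq T_t\cup(A_{t-1}\setminus S_t)$. Monotonicity and submodularity of $\log Z$ give
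$$\frac{Z(A_t)}{Z(A_{t-1})}\ge\frac{Z(T_t)}{Z(S_t)}\ge\mu_{S_t}(T_t).$$
At $t=\ell/2$ we have $A_{t-1}=S_t$, so $w(T_t)/Z(A_{t-1})=\mu_{S_t}(T_t)$. Multiplying these relations,
$$\mu_p(T_{\ell/2})\ge\alpha^u\,\frac{w(T_{\ell/2})}{Z(U)}\ge\alpha^u\prod_{t\le\ell/2}\mu_{S_t}(T_t).$$
Each response has entropy at most $u\log2$. So the relative entropy to $\mu_p$ at time $\ell/2$ is at most
$$\mathbb E\log\frac1{\mu_p(T_{\ell/2})}\le u\log\frac1\alpha+\frac{u\ell}2\log2\le k^4.$$
The remaining $\ell/2$ steps multiply it by at most $k^{-50}$. Pinsker's inequality finishes the proof. ∎

## 4 Proof of the 3/4 Approximation Bound

A *run* has a parameter $\theta\in[1/5,1-4\varepsilon]$. Set
$$x_{\min}=\frac{\varepsilon k}n,\qquad\eta=\frac{\varepsilon^4x_{\min}}3,\qquad K=\Big\{x\in[x_{\min},1]^n:\sum_ix_i\le(\theta+\varepsilon)k\Big\}.$$
Let $\Delta(z\|x)=\sum_i\big(z_i\log(z_i/x_i)-z_i+x_i\big)$. The run starts with every $x_i=x_{\min}$ and repeats the following *iteration*.

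1. Draw $p_i=\delta\cdot\mathrm{Bin}(1/\delta,x_i)$ independently. If $\sum_ip_i>(\theta+2\varepsilon)k$, set $T=T'=\emptyset$ and go to step 3.
2. Let $T=\mathrm{Walk}(p)$ and $T'=\mathrm{Walk}(\beta p)$. A walk that is about to show more than $k$ items aborts and returns $\emptyset$.
3. Put
$$\hat g_i=\frac{(1+\varepsilon^2)1_{i\in T}-1_{i\in T'}}{\varepsilon x_i},\qquad\tilde x_i=x_i(1+\eta\hat g_i),$$
and move to $x'=\arg\min_{z\in K}\Delta(z\|\tilde x)$.

The minimizer is obtained by scaling $\tilde x$ and clipping it to $[x_{\min},1]$. The scale factor can be found by sorting.

For the next three lemmas, assume $\theta\in[\theta_*-5\varepsilon,\theta_*-4\varepsilon]$ and fix the current point $x\in K$. Call a slate *good* if $f(S)\ge(1-30\varepsilon)m$.

For the analysis, define the *relaxed* iteration, which stops enforcing the size limit once it has shown a good slate. It agrees with the real iteration up to and including the first good slate.

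**Lemma 4.1.** *In the relaxed iteration, given any $p$ that passes step 1, the laws of $T$ and $T'$ are within $2k^{-10}$ of $\mu_p$ and $\mu_{\beta p}$ in total variation. Moreover, for every $i$,*
$$|\Pr(i\in T)-\mathbb Eq_i(p)|\le k^{-8}x_i,\qquad|\Pr(i\in T')-\mathbb Eq_i(\beta p)|\le k^{-8}x_i.$$

*Proof.* By the Chernoff bound, a sum of independent $[0,1]$-valued variables with mean at most $k$ exceeds its mean by $\varepsilon k/2$ with probability at most $e^{-\varepsilon^2k/12}\le k^{-20}$.

A walk can abort at step $t$ only if its previous slate, if any, had value below $m$. Since $m+(\theta+4\varepsilon)k\le k$, an abort also requires $|T_{t-1}|>m+\varepsilon k$ or $|R_t|>(\theta+3\varepsilon)k$. By Theorem 1(2), the abort probability is at most $2\ell k^{-20}\le k^{-10}$. Lemma 3.1 gives the first claim.

If $p_i=0$, then $i\notin T\cup T'$ and $q_i(p)=q_i(\beta p)=0$. Also $\Pr(p_i>0)\le x_i/\delta$. Given $p_i>0$, step 1 fails with probability at most $k^{-20}$. So each error is at most $3k^{-10}x_i/\delta\le k^{-8}x_i$. ∎

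Write $\bar F=\mathbb EF(p)$. Call $x$ *hot* if $\bar F\ge(1-29\varepsilon)m$, and *cold* otherwise. Let $x^*\in K$ equal $\theta$ on $O$ and $x_{\min}$ elsewhere, and put $\Phi(x)=\Delta(x^*\|x)\ge0$.

**Lemma 4.2.** *If $x$ is cold, the relaxed iteration satisfies $\mathbb E\Phi(x')\le\Phi(x)-\eta\varepsilon m$.*

*Proof.* Let $p^i$ be $p$ with the first of the $1/\delta$ trials of item $i$ forced to succeed. By symmetry of the trials,
$$g_i:=\mathbb E[p_ir_i(p)]/x_i=\mathbb E\,r_i(p^i)\ge0.$$
Lemma 4.1 and (1) give $|\mathbb E\hat g_i-g_i|\le3k^{-8}/\varepsilon$. Since $\mathbb Eq_i(\beta p)\le\mathbb Eq_i(p)\le x_ig_i/\varepsilon$, they also give
$$\eta\,\mathbb E\hat g_i^2\le\eta\,\frac{2\Pr(i\in T)+\Pr(i\in T')}{\varepsilon^2x_i^2}\le\varepsilon(g_i+k^{-8}).$$
We have $|\eta\hat g_i|\le1/2$, and $-\log(1+z)\le-z+z^2$ on this range. Thus
$$\begin{aligned}
\mathbb E\Phi(x')-\Phi(x)&\le\mathbb E\Phi(\tilde x)-\Phi(x)&&\text{(Bregman projection)}\\
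&\le-\eta\langle x^*-x,\mathbb E\hat g\rangle+\eta^2\sum_ix_i^*\,\mathbb E\hat g_i^2&&\text{(bound on the logarithm)}\\
&\le-\eta\langle(1-\varepsilon)x^*-x,g\rangle+\eta k^{-6}&&\text{(moment bounds).}
\end{aligned}$$
Let $\theta'=(1-\varepsilon)\theta$, so that $\theta'\ge(1-24\varepsilon)\theta_*\ge1/5$. Lemmas 2.1(2) and 2.2 give $F(\theta'1_O)\ge(1-24\varepsilon)m$. Taking expectations in Lemma 2.3,
$$\langle(1-\varepsilon)x^*-x,g\rangle\ge F(\theta'1_O)-(1+3\varepsilon)\bar F\ge2\varepsilon m.$$
The claim follows because $k^{-6}\le\varepsilon m$. ∎

**Lemma 4.3.** *If $x$ is hot, the real iteration shows a good slate with probability at least $\varepsilon^2/20$.*

*Proof.* It suffices to treat the relaxed iteration. By Lemma 2.1(3), cancelling one successful trial of item $i$ lowers $F(p)$ by at most $\delta a_i(p)\le1$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}F(p)\le\mathbb E\sum_ip_ia_i(p)=\bar F.$$
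By Theorem 1(2), the size of a sample from $\mu_p$ has variance at most $F(p)$.

Let $Y=f(S_\ell)$ if the first walk is completed, and $Y=0$ otherwise. This is a conditional expectation of $|T|$. Using Lemma 4.1, $|T|\le k^2$ and $\bar F\ge0.64$,
$$\mathbb EY\ge\bar F-k^{-7},\qquad\mathbb EY^2\le\mathbb E|T|^2\le\bar F^2+2\bar F+2k^{-6}\le5\bar F^2.$$
Since $(1-30\varepsilon)m\le(1-\varepsilon)\bar F$, the Paley–Zygmund inequality gives
$$\Pr\big(Y\ge(1-30\varepsilon)m\big)\ge\frac{(\varepsilon\bar F/2)^2}{5\bar F^2}=\frac{\varepsilon^2}{20}.\qquad∎$$

The two cases combine to give the main result.

**Theorem 3.** *There is an absolute constant $C$ and an algorithm with the following guarantee. Let $\varepsilon\in(0,1)$ and $n\ge k\ge C\varepsilon^{-5}$, and let the model be strongly Rayleigh with $\mathrm{OPT}\ge1$. The algorithm is given only $n,k,\varepsilon$, never shows more than $k$ items, and uses polynomially many arithmetic operations. With probability at least $1-1/n$, it stops after*
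$$O\Big(\varepsilon^{-15}\,\frac n{\mathrm{OPT}}\,\log^4n\Big)$$
*rounds and returns a slate $S$ with $|S|\le k$ and $f(S)\ge(3/4-\varepsilon)\mathrm{OPT}$.*

*Proof.* After replacing $\varepsilon$ by $1/\lceil200/\varepsilon\rceil$, it suffices to prove ratio $3/4-25\varepsilon$ under the assumptions of Section 2. Suppose first that we know some $\Lambda\in[1,\mathrm{OPT}]$. Give each run $N=\lceil8\varepsilon^{-6}(n/\Lambda)\log n\rceil$ iterations.

*One run.* Take $\theta\in[\theta_*-5\varepsilon,\theta_*-4\varepsilon]$, and let $x^t$ be the point at the start of iteration $t$. Let $I_t$ indicate that all earlier iterations started at cold points and showed no good slate. A real and a relaxed iteration agree when no good slate is shown. Since $\Phi\ge0$, Lemma 4.2 gives
$$\mathbb E[I_{t+1}\Phi(x^{t+1})]\le\mathbb E[I_t\Phi(x^t)]-\eta\varepsilon m\Pr(I_t=1,\ x^t\text{ is cold}).$$
The probability on the right is nonincreasing in $t$. Also $\Phi(x^1)\le k\log n$ and $\eta\varepsilon m=\varepsilon^6k\,\mathrm{OPT}/(4n)$. Summing over $t$ shows that this probability is at most $1/2$ at $t=N$.

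So with probability at least $1/2$, the run shows a good slate or starts an iteration at a hot point. By Lemma 4.3, it shows a good slate with probability at least $\varepsilon^2/40$.

*Selection.* Perform $\lceil80\varepsilon^{-2}\log n\rceil$ runs for every multiple $\theta$ of $\varepsilon$ in $[1/5,1-4\varepsilon]$. They show $O(\varepsilon^{-13}(n/\Lambda)\log^3n)=n^{O(1)}$ slates. One of these is good, except with probability $n^{-2}$.

Show each of these slates $O(\varepsilon^{-2}\log n)$ more times. By Theorem 1(2), the Chernoff bound and $\mathrm{OPT}\ge1$, all empirical means are accurate to within $\varepsilon\mathrm{OPT}$, except with probability $n^{-2}$. The empirically best slate then has value at least
$$(1-30\varepsilon)m-2\varepsilon\mathrm{OPT}\ge(3/4-25\varepsilon)\mathrm{OPT}.$$

*Unknown $\Lambda$.* Try the powers of two in $[1,k]$ in decreasing order. Stop when the best empirical mean is at least $2\Lambda$, or when $\Lambda=1$. With probability at least $1-1/n$, all estimates are accurate and every trial with $\Lambda\le\mathrm{OPT}$ succeeds. In that case the search can stop only when $\Lambda\le\mathrm{OPT}$, and it must stop once $\Lambda\le\mathrm{OPT}/4$. The costs form a geometric series, which gives the stated bound. ∎

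## 5 Sample Complexity of Induced Cardinality

Diagonal kernels already show that the factor $n/\mathrm{OPT}$ is necessary.

**Theorem 4.** *Let $n\ge2k$ and $1\le\Lambda<k$. There is a random diagonal kernel, with $\mathrm{OPT}=\Lambda$ with probability at least $1-e^{-k/4}$, on which the output $S$ of any $N$-round algorithm satisfies $\mathbb Ef(S)\le2\Lambda(k+N\Lambda)/n$.*

*Proof.* Make each item live independently with probability $2k/n$. A live item is engaged with probability $\Lambda/k$ when shown, and the others never are. At least $k$ items are live with probability at least $1-e^{-k/4}$.

An item that has not yet been engaged has posterior probability at most $2k/n$ of being live. So a round reveals at most $2k\Lambda/n$ new live items in expectation. The output therefore contains at most $2k(k+N\Lambda)/n$ live items in expectation, each worth $\Lambda/k$. ∎

To show that $3/4$ is the right ratio, we hide orthonormal vectors among random ones. The proof uses a standard concentration bound.

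**Theorem 5.** *Concentration of measure [Ledoux, 2001; Meckes, 2019]: Let $V$ be uniform on $SO(d)$, or on a product of unit spheres of $\mathbb R^d$, with $d\ge3$. If $h$ is $\lambda$-Lipschitz in the Frobenius norm, then $\Pr(|h(V)-\mathbb Eh(V)|\ge t)\le2e^{-c_0dt^2/\lambda^2}$ for an absolute constant $c_0>0$.*

Fix $\gamma\in(0,1/10)$ and let $k\to\infty$. Set
$$n=k^2,\qquad d=\lceil(1+3\gamma)k\rceil,\qquad s=\lceil\sqrt{k\log k}\,\rceil,\qquad\pi=(1+\gamma)/k.$$
Draw a set $H$ of *marked* items by including each item independently with probability $\pi$, conditioned on $|H|\le(1+2\gamma)k$. Give the marked items a uniformly random orthonormal family of vectors $v_i\in\mathbb R^d$. Give the other items independent uniform unit vectors. The kernel is
$$L_{ij}=\gamma1_{i=j}+2\langle v_i,v_j\rangle.$$
With probability $1-o(1)$ we have $|H|\ge k$, and hence $\mathrm{OPT}\ge2k/3$.

**Lemma 5.1.** *With probability $1-o(1)$, every slate of at most $k$ items satisfies $f(S)\le(1/2+3\gamma)k+|S\cap H|$.*

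*Proof.* Consider a set $S$ of $k$ independent uniform unit vectors. Let $f_0$ be the induced cardinality without the term $\gamma I$, so that $f(S)\le f_0(S)+\gamma k$. We bound $a=\mathbb Ef_0(S)/k$ by the usual Marchenko–Pastur leave-one-out argument.

Put $\phi(z)=z/(1+z)$ and $W_i=(I+2\sum_{j\in S\setminus i}v_jv_j^\top)^{-1}$. Then
$$f_0(S)=\sum_{i\in S}\phi(2v_i^\top W_iv_i),\qquad\operatorname{Tr}W_i=d-f_0(S\setminus i)\le d-f_0(S)+1.$$
Jensen's inequality gives $a\le\phi\big(2-2(ak-1)/d\big)$. If $a\ge1/2$, the right side is at most $\phi(1+4\gamma)\le1/2+\gamma$. So $a\le1/2+\gamma$ in any case.

The value $f_0(S)$ is the sum of $\phi(2\sigma^2)$ over the $k$ singular values $\sigma$ of the matrix of vectors. Since $\sigma\mapsto\phi(2\sigma^2)$ is 1-Lipschitz, $f_0(S)$ is $\sqrt k$-Lipschitz. By Theorem 5, it exceeds $(1/2+2\gamma)k$ with probability $e^{-\Omega(k^2)}$.

Monotonicity and a union bound over $e^{O(k\log k)}$ sets handle all unmarked slates. Each marked item adds at most $1$, by Lemma 2.1(3). ∎

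Next we bound what a single response reveals about an item $j$. Its *environment* $\omega$ consists of $H\setminus j$ and all vectors other than $v_j$. Given $\omega$, item $j$ is marked with probability $\pi$ or $0$.

If $j$ is unmarked, $v_j$ is a uniform unit vector in $E_0=\mathbb R^d$. If it is marked, $v_j$ is a uniform unit vector in $E_1$, the orthogonal complement of the other marked vectors. Note that $\dim E_1\ge\gamma k$.

For $T\not\ni j$, define
$$M_T=\Big(I+\frac2\gamma\sum_{i\in T}v_iv_i^\top\Big)^{-1},\qquad b_T=\frac{\det L_{T\cup j}}{\det L_T}=\gamma+2v_j^\top M_Tv_j.$$
For a slate $S\ni j$ and $T\subseteq S\setminus j$,
$$\mu_S(T)=\frac{\mu_{S\setminus j}(T)}z,\qquad\mu_S(T\cup j)=\frac{\mu_{S\setminus j}(T)\,b_T}z,\qquad z=1+\mathbb E_{T\sim\mu_{S\setminus j}}b_T.\tag{2}$$
Define a *reference* law $\bar\mu_S$ by replacing $b_T$ throughout (2) with $\bar b_T=\gamma+2\operatorname{Tr}(M_T)/d$. For $S\not\ni j$, put $\bar\mu_S=\mu_S$. These laws depend only on $\omega$.

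**Lemma 5.2.** *There is a constant $C_\gamma$ such that, with probability at least $1-e^{-k}$ over $\omega$, the following holds. For every slate $S$ with fewer than $2s$ marked items other than $j$, and for $v_j$ uniform on the unit sphere of either $E_0$ or $E_1$,*
$$\mathbb E_{v_j}\mathrm{KL}(\bar\mu_S\|\mu_S)\le\kappa:=C_\gamma s^2/k^2.$$

*Proof.* Assume $j\in S$. All $b_T$ and $\bar b_T$ lie in $[\gamma,3]$. Bounding relative entropy by the $\chi^2$ divergence in (2), and applying Jensen's inequality to $z$, gives
$$\mathrm{KL}(\bar\mu_S\|\mu_S)\le O_\gamma(1)\,\mathbb E_{T\sim\mu_{S\setminus j}}(b_T-\bar b_T)^2.$$
Let $v$ be a uniform unit vector in a subspace $E$ with projector $P_E$. Since $0\preceq M_T\preceq I$, the variable $v^\top M_Tv$ has mean $\operatorname{Tr}(M_TP_E)/\dim E$ and variance at most $2/\dim E=O_\gamma(s^2/k^2)$. This settles the case $E_0$. For $E_1$, it remains to show that
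$$\Big|\operatorname{Tr}(M_TP_{E_1})-\frac{\dim E_1}d\operatorname{Tr}M_T\Big|=O(s).\tag{3}$$

Given $H\setminus j$ and the other unmarked vectors, $E_1$ is a uniformly random subspace of its dimension. For an unmarked set $T$ and a projector $P$, the function $Q\mapsto\operatorname{Tr}(M_TQPQ^\top)$ is $2\sqrt d$-Lipschitz on $SO(d)$. Theorem 5 and a union bound over $e^{O(k\log k)}$ sets give (3) for all unmarked $T$ of size at most $k$, with probability at least $1-e^{-k}$.

For general $T\subseteq S\setminus j$, the matrix $M_{T\setminus H}-M_T$ lies between $0$ and $I$ and has rank below $2s$. So (3) holds for $T$ as well. ∎

It remains to control adaptivity. An algorithm could concentrate its rounds on a few items, or use the marked items it has found to search for more.

**Theorem 6.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $k$ and $n=k^2$. There is a random DPP kernel, with diagonal entries at most $3$, on which the output $S$ of any algorithm using at most $c\,k^{3/2}/\sqrt{\log k}$ rounds satisfies*
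$$\Pr\big(\mathrm{OPT}\ge2k/3\ \text{ and }\ f(S)\le(3/4+\varepsilon)\mathrm{OPT}\big)\ge9/10.$$

*Proof.* Use the kernel above with $\gamma\le\varepsilon/6$. We may assume that the algorithm is deterministic and shows its output as the last of its $N$ slates. By Lemma 5.1, it suffices to prove that, with probability at least $0.95$, every slate shown has fewer than $2s$ marked items.

*Alarms.* For the analysis only, let an alarm ring just before the response to $S_t$, with probability $\min(1,e^{|S_t\cap H|-2s})$. Let $\tau$ be the time of the first alarm. It suffices to show that $\Pr(\tau\le N)\le0.05$.

Define the *$j$-alarm* in the same way, with $H\setminus j$ in place of $H$. Let $A_j$ be the event that a $j$-alarm rings and the first one does so at a slate containing $j$.

Removing $j$ from $H$ can only lower each ringing probability, and by at most a factor $e$. So, given $H$ and all slates, the probability that $\tau=t$ is at most $e$ times the probability that the first $j$-alarm rings at $t$. Alarms at slates with fewer than $s$ marked items have total probability at most $Ne^{-s}$. Therefore
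$$s\big(\Pr(\tau\le N)-Ne^{-s}\big)\le\mathbb E\big[|S_\tau\cap H|;\ \tau\le N\big]\le e\sum_j\Pr(j\in H,A_j).\tag{4}$$
For unmarked $j$, the two kinds of alarm have the same law. Writing $N_j$ for the number of slates containing $j$, we get
$$\sum_j\Pr(j\notin H,A_j)\le k,\qquad\sum_jN_j\le kN.\tag{5}$$

*Changing one item.* Fix $j$ and an environment that satisfies Lemma 5.2 and allows $j$ to be marked. Let $J=\lfloor1/(4\kappa)\rfloor$, which is at least $1/(8\kappa)$ for large $k$.

Record the slates, responses and $j$-alarms. Stop the record at the first $j$-alarm, or after the $J$th response to a slate containing $j$, or after round $N$, whichever comes first. Let $X\le J$ count the recorded responses to slates containing $j$.

Let $P_0$, $P_1$ and $\bar P$ be the laws of the record when $j$ is unmarked, when $j$ is marked, and when responses follow $\bar\mu$. Lemma 5.2 applies to every recorded response, and $\bar P$ does not depend on $v_j$. Convexity and the chain rule for relative entropy give
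$$\mathrm{KL}(\bar P\|P_b)\le\kappa\,\bar{\mathbb E}X\qquad(b=0,1).$$

For $0\le Y\le1$ and any laws $P,Q$, the triangle inequality in $L^2$ gives
$$\mathbb E_PY\le2\mathbb E_QY+2\|\sqrt P-\sqrt Q\|_2^2.\tag{6}$$
The squared norm is at most the relative entropy in either direction. Applying (6) to $X/J$ yields $\bar{\mathbb E}X\le2\mathbb E_0X+2J\kappa\,\bar{\mathbb E}X$, so $\bar{\mathbb E}X\le4\mathbb E_0X$.

Now let $Y=1$ if the record ends with a $j$-alarm at a slate containing $j$, and let $Y=X/J$ otherwise. Then $1_{A_j}\le Y\le1_{A_j}+N_j/J$. Extending $P_b$ to the whole interaction,
$$\begin{aligned}
P_1(A_j)&\le2\bar{\mathbb E}Y+2\kappa\,\bar{\mathbb E}X&&\text{(by (6))}\\
&\le4\mathbb E_0Y+6\kappa\,\bar{\mathbb E}X&&\text{(by (6) again)}\\
&\le4P_0(A_j)+56\kappa\,\mathbb E_0N_j&&\text{(bounds on }Y,\ J\text{ and }\bar{\mathbb E}X).
\end{aligned}$$

*Summing over items.* Given such an environment, the odds that $j$ is marked are $\pi/(1-\pi)\le2/k$. Average over environments, sum over $j$ and use (5):
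$$\sum_j\Pr(j\in H,A_j)\le ne^{-k}+\frac2k\,(4k+56\kappa kN)\le9+112\kappa N.$$
By (4),
$$\Pr(\tau\le N)\le Ne^{-s}+\frac{9e}s+112e\,C_\gamma\frac{sN}{k^2}.$$
This is at most $0.05$ when $c$ is small and $k$ is large. ∎

## 6 Inapproximability under Log-Concave Models

A model is *strongly log-concave* if $Z$ and all its nonzero partial derivatives, of every order, are log-concave on the positive orthant. This class contains the strongly Rayleigh models and has been proposed as a more flexible replacement for them [Robinson et al., 2019]. We show that Theorem 3 does not extend to it with any constant ratio.

**Theorem 7.** *Lorentzian criterion [Brändén and Huh, 2020]: Consider a homogeneous polynomial with nonnegative coefficients and M-convex support. It is strongly log-concave if the Hessian of each of its quadratic partial derivatives has at most one positive eigenvalue.*

The next lemma adapts an idea of Lee et al. [2025], also used by Guo et al. [2026].

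**Lemma 6.1.** *For $\lambda_i>0$ and $u_i\in(-1,1)$, the model*
$$w(T)=\prod_{i\in T}\lambda_i\prod_{\{i,j\}\subseteq T}(1-u_iu_j)$$
*is strongly log-concave.*

*Proof.* For $D\ge n$, let $h_D(y,p)=\sum_Tw(T)p^Ty^{D-|T|}/(D-|T|)!$. Its support $\{(D-|T|,1_T):T\subseteq[n]\}$ is M-convex.

Consider the Hessian of $\partial_y^{D-|T|-2}\prod_{i\in T}\partial_i\,h_D$ in the variables $y$ and $p_i$, $i\notin T$. After a positive diagonal scaling it equals
$$\mathbf1\mathbf1^\top-\tilde u\tilde u^\top-\operatorname{diag}\big(0,(1-u_i^2)_{i\notin T}\big),\qquad\tilde u=\big(0,(u_i)_{i\notin T}\big).$$
This has at most one positive eigenvalue, so Theorem 7 applies. Finally, $D!\,D^{-D}h_D(D,p)\to Z(p)$ coefficientwise as $D\to\infty$, and log-concavity passes to the limit. ∎

**Theorem 8.** *Fix $\varepsilon\in(0,1/2)$. For large $k$, there is a random strongly log-concave model on $n\le2k$ items on which any algorithm using at most $\exp(k^\varepsilon/40)$ rounds returns, with probability $1-o(1)$, a slate with $f(S)\le6k^{-1/2+\varepsilon}\,\mathrm{OPT}$.*

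*Proof.* Let $r=\lceil k^{1/2+\varepsilon}\rceil$ and $g=r/\sqrt k$. In Lemma 6.1, take $r$ *keys* with $\lambda_i=e^{2n}$ and $u_i=\sigma_i/2$, where the $\sigma_i$ are independent uniform signs. Add $k$ *ordinary* items with $\lambda_i=e^{-g/10}$ and $u_i=-1/\sqrt k$.

Let $B$ be the set of keys in a slate. All of $B$ is engaged, except with probability at most $ne^{-n}$. Given this, and given that $t$ other ordinary items are engaged, an ordinary item in the slate is engaged with odds
$$e^{-g/10}\,(1-1/k)^t\prod_{i\in B}\Big(1+\frac{\sigma_i}{2\sqrt k}\Big).\tag{7}$$

- *A valuable slate exists.* With probability $1-o(1)$, at least $r/3$ signs are positive. Show exactly those keys, together with $k-r$ ordinary items. The product over $B$ is at least $e^{g/9}$, so (7) is at least $1/e$. Hence $\mathrm{OPT}\ge k/5$.

- *The algorithm does not find one.* If $\sum_{i\in B}\sigma_i\le r/10$, then (7) is at most $e^{-g/20}$. The response is then exactly $B$, except with probability $2ne^{-g/20}$, and $f(S)\le r+1$. Fix the algorithm's randomness, and follow the path on which every response is the set of keys shown. The slates on this path, including the output, do not depend on $\sigma$. By Hoeffding's inequality, each has $\sum_{i\in B}\sigma_i>r/10$ with probability at most $e^{-r/200}$. A union bound shows that, with probability $1-o(1)$, the algorithm follows this path and outputs a slate of value at most $r+1$.

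The ratio is therefore at most $5(r+1)/k\le6k^{-1/2+\varepsilon}$. ∎
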